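\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}

\title[Existence theorems in semi-algebraic optimization]{A short proof of the existence theorems in semi-algebraic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lee, Lee and Ph\d{a}m used the tangency variety to decide whether a lower semi-continuous semi-algebraic function attains its infimum on a closed semi-algebraic set. They also characterized boundedness from below, compactness of the solution set and coercivity, and computed the optimal value. We give a shorter and more elementary proof of all these results under the original hypotheses. The minimum of the objective over the sphere of radius $t$ is eventually smooth in $t$. It therefore defines a smooth radial function touching the objective from below, and the Fermat rule places the contact points on the tangency variety. Neither Hardt's triviality theorem nor Whitney stratifications are needed.
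\end{abstract}

\maketitle

\section{Introduction}

A function that is bounded from below on an unbounded closed set need not attain its infimum there. Attainment was proved for quadratic functions on polyhedra by Frank and Wolfe~\cite{FW}, for convex polynomial programs by Belousov and Klatte~\cite{BK}, and for non-degenerate polynomial programs by Dinh, H\`a and Ph\d{a}m~\cite{DHP}.

Ph\d{a}m~\cite{Pham23} obtained necessary and sufficient conditions for polynomial programs by following the objective along the unbounded branches of the tangency variety. In 2023, Lee, Lee and Ph\d{a}m~\cite{LLP} extended these conditions to a lower semi-continuous semi-algebraic function $f\colon\R^n\to\R\cup\{+\infty\}$ on a closed semi-algebraic set $S$. Their main result \cite[Theorem~4.4]{LLP} says that, under a qualification condition, the infimum is attained exactly when some critical value is at most the limit of $f$ along every branch on which $f$ is not constant.

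The proof in \cite{LLP} is the only one we know in this generality. It uses Hardt's triviality theorem, curve selection at infinity, piecewise continuity, semi-algebraic path connectedness and the intersection rule for normal cones. It also relies throughout on a chain rule for subgradients along curves. That rule is quoted from \cite{Pham20} and goes back to Drusvyatskiy and Ioffe \cite[Lemma~2.10]{DI} and to \cite{BDLS}, where it is deduced from the existence of Whitney stratifications.

\subsection*{Contributions}
We prove Theorems~4.1--4.6 of \cite{LLP}, with the same hypotheses and numbering. The proof uses four textbook facts: the Fermat rule, the Tarski--Seidenberg theorem, the monotonicity lemma and semi-algebraic selection. There are three simplifications.
\begin{itemize}
\item The sphere is never treated as a constraint. If $\psi(t)$ is the minimum of $f$ over the points of $S$ of norm $t$, then a point realizing $\psi(t)$ minimizes $f-\psi(\|\cdot\|)$ locally on $S$ itself. This observation (Lemma~\ref{touch}) replaces Lemmas~3.3, 3.4, 3.6 and~3.8 of \cite{LLP}.
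\item The topology of the tangency variety is not used. It is enough that $f$ takes finitely many values on its intersection with each sphere, and we prove this by parametrizing a curve by the value of $f$ (Lemma~\ref{finite}).
\item The chain rule is needed in that lemma only, and we prove the required form directly, by an estimate in one variable (Lemma~\ref{orth}).
\end{itemize}

The theorems, and the plan of comparing $\psi$ with the branches, are due to \cite{LLP,Pham23}. The first simplification is an instance of the classical principle that derivatives of a value function are Lagrange multipliers; see \cite{Roc,BZ}. For small spheres and $S=\R^n$, the resulting formula for the multiplier appears in the proofs of \cite[Theorem~3.1]{DI} and \cite[Theorem~4.2]{Pham20}, where it is derived from the chain rule. Lemma~\ref{finite} is a form of the nonsmooth Sard theorem; compare \cite{BDLS}. The proof of Lemma~\ref{orth} is an elementary version, for a single curve, of the wing argument of stratification theory; see Whitney~\cite{Whi} and Loi \cite[Lemmas~1.7 and~1.8]{Loi}.

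Section~\ref{S2} states the tools and proves Lemma~\ref{orth}. Section~\ref{S3} treats the tangency variety, Section~\ref{S4} deduces the theorems, and Section~\ref{S5} contains two examples.

\section{Preliminaries}\label{S2}

We write $\Ball_t$ and $\Sph_t$ for the closed Euclidean ball and the sphere of radius $t$ about the origin, and we put $\min\emptyset:=+\infty$. For $f\colon\R^n\to\R\cup\{+\infty\}$, let $\dom f:=\{x\mid f(x)<+\infty\}$ and $\epi f:=\{(x,r)\in\R^n\times\R\mid f(x)\le r\}$.

\subsection{Normals and subdifferentials}

Let $x\in C\subset\R^m$. The \emph{regular normal cone} $\widehat N(x;C)$ is the set of $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $C$. The \emph{limiting normal cone} $N(x;C)$ is the set of $v$ such that $(x,v)$ is a limit of pairs $(y,w)$ with $y\in C$ and $w\in\widehat N(y;C)$. The \emph{limiting} and \emph{horizon subdifferentials} at $x\in\dom f$ are
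\begin{align*}
\partial f(x)&:=\{u\mid (u,-1)\in N((x,f(x));\epi f)\},\\
\partial^\infty f(x)&:=\{u\mid (u,0)\in N((x,f(x));\epi f)\}.
\end{align*}

\begin{theorem}[Fermat rule]\label{fermat}
Let $f$ be lower semi-continuous, let $S\subset\R^n$ be closed, and let $x\in\dom f\cap S$ satisfy
\begin{equation}\label{qc}
\partial^\infty f(x)\cap\big(-N(x;S)\big)=\{0\}.
\end{equation}
If $g$ is $C^1$ near $x$ and $x$ is a local minimizer of $f-g$ on $S$, then $\nabla g(x)\in\partial f(x)+N(x;S)$.
\end{theorem}

For $g=0$ this is \cite[Theorem~8.15]{RW}. The general case follows because subtracting $g$ translates $\partial f(x)$ by $-\nabla g(x)$ and leaves $\partial^\infty f(x)$ unchanged \cite[8.8(c)]{RW}.

\subsection{Semi-algebraic geometry}

A set is \emph{semi-algebraic} if it is a finite union of sets, each given by finitely many polynomial equations and strict inequalities. A map is semi-algebraic if its graph is; for an extended-real-valued function we require this of the epigraph.

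By the Tarski--Seidenberg theorem \cite[Section~2.2]{BCR}, every set defined by a first-order formula from semi-algebraic data is semi-algebraic. We use this without comment, in particular for the graphs of $\widehat N$, $N$ and $\partial f$. A semi-algebraic subset of $\R$ is a finite union of points and intervals. So it contains an open interval if it is infinite, and a half-line $(R,+\infty)$ if it is unbounded above. For the next two lemmas see \cite[4.1 and~4.5]{DM}.

\begin{lemma}[monotonicity]\label{mono}
Let $h$ be a real semi-algebraic function on an open interval, possibly unbounded. After finitely many points are removed, $h$ is $C^1$ and $h'$ has constant sign $(+$, $-$ or $0)$ on each remaining interval.
\end{lemma}

\begin{lemma}[selection]\label{select}
A semi-algebraic set $A\subset\R^d\times\R^m$ contains the graph of a semi-algebraic map whose domain is the projection of $A$ to $\R^d$.
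\end{lemma}

\begin{lemma}\label{plane}
If a semi-algebraic set $Z\subset\R^2$ has empty interior, then some nonzero polynomial vanishes on $Z$.
\end{lemma}

\begin{proof}
No nonempty set in the finite union defining $Z$ is open, so each involves a nontrivial equation. Take the product of the corresponding polynomials.
\end{proof}

\begin{lemma}\label{orth}
Let $C\subset\R^m$ be semi-algebraic and let $I$ be an open interval. Let $\phi\colon I\to C$ and $v\colon I\to\R^m$ be semi-algebraic maps with $v(s)\in N(\phi(s);C)$ for all $s$. Then $\langle v(s),\dot\phi(s)\rangle=0$ for all but finitely many $s\in I$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{mono} we may shrink $I$ so that $\phi$ and $v$ are $C^1$ and $\langle v,\dot\phi\rangle$ has no zero. The definition of $N$ and Lemma~\ref{select} give points $\phi_\epsilon(s)\in C$ and vectors $v_\epsilon(s)\in\widehat N(\phi_\epsilon(s);C)$, semi-algebraic in $(s,\epsilon)\in I\times(0,1)$, with
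\[
\|\phi_\epsilon(s)-\phi(s)\|\le\epsilon,\qquad \|v_\epsilon(s)-v(s)\|\le\epsilon .
\]
Put $e_\epsilon=(e_\epsilon^1,\dots,e_\epsilon^m):=\phi_\epsilon-\phi$. Dots denote derivatives in $s$.

Let $Z$ be the semi-algebraic set of pairs $(s,\epsilon)\in I\times(0,1)$ such that $s$ has no neighborhood on which every $e^i_\epsilon$ is $C^1$ with derivative of constant sign. For each $\epsilon$ there are only finitely many such $s$, by Lemma~\ref{mono}. Hence, by Lemma~\ref{plane}, a nonzero polynomial $P(s,\epsilon)$ vanishes on $Z$. Dividing by a power of $\epsilon$, we may assume that $P(\cdot,0)\not\equiv0$. Choose $[a,b]\subset I$, with $a<b$, containing no root of $P(\cdot,0)$. For all small $\epsilon>0$ it contains no root of $P(\cdot,\epsilon)$ either. Each $\dot e^i_\epsilon$ is then continuous and of constant sign on $[a,b]$, so
\[
\int_a^b\|\dot e_\epsilon\|\,ds\le\sum_{i=1}^m|e^i_\epsilon(b)-e^i_\epsilon(a)|\le 2m\epsilon .
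\]

Since $v_\epsilon(s)$ is a regular normal, $\langle v_\epsilon(s),\phi_\epsilon(s+h)-\phi_\epsilon(s)\rangle\le o(|h|)$ for $s\in[a,b]$ and $h$ of either sign. Thus $\langle v_\epsilon,\dot\phi_\epsilon\rangle=0$ on $[a,b]$, that is,
\[
\langle v,\dot\phi\rangle=\langle v-v_\epsilon,\dot\phi\rangle-\langle v_\epsilon,\dot e_\epsilon\rangle .
\]
Consequently
\[
0<\int_a^b|\langle v,\dot\phi\rangle|\,ds\le\epsilon\int_a^b\|\dot\phi\|\,ds+2m\epsilon\Big(1+\max_{[a,b]}\|v\|\Big),
\]
which is false for small $\epsilon$.
\end{proof}

\section{Tangencies}\label{S3}

From now on $f\colon\R^n\to\R\cup\{+\infty\}$ is lower semi-continuous and semi-algebraic, $S\subset\R^n$ is closed and semi-algebraic, and $\dom f\cap S$ is unbounded. We study the problem
\begin{equation}\label{P}
\text{minimize } f(x)\quad\text{subject to}\quad x\in S, \tag{P}
\end{equation}
with optimal value $f_*:=\inf_S f\in[-\infty,+\infty)$.

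\begin{definition}[\cite{LLP}]
The \emph{critical set} and the \emph{tangency variety} of $f$ on $S$ are
\begin{align*}
\Sigma&:=\{x\in\dom f\cap S\mid 0\in\partial f(x)+N(x;S)\},\\
\Gamma&:=\{x\in\dom f\cap S\mid 0\in\partial f(x)+N(x;S)+\mu x\text{ for some }\mu\in\R\}.
\end{align*}
Condition $\mathrm{(QC)}$ means that \eqref{qc} holds at every point of $\dom f\cap S$. Condition $\mathrm{(QC)}_\infty$ means that it holds at every such point outside some ball.
\end{definition}

The norms of the points of $\dom f\cap S$ form an unbounded semi-algebraic set, which contains a half-line. On this half-line,
\[
\psi(t):=\min_{x\in S\cap\Sph_t}f(x)
\]
is a real semi-algebraic function; the minimum is attained by lower semi-continuity.

\begin{lemma}\label{touch}
Under $\mathrm{(QC)}_\infty$, for all large $t$, every minimizer $x$ of $f$ on $S\cap\Sph_t$ satisfies
\[
\frac{\psi'(t)}{t}\,x\in\partial f(x)+N(x;S).
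\]
In particular, $x\in\Gamma$.
\end{lemma}

\begin{proof}
Choose $r>0$ so that $\psi$ is $C^1$ on $(r,+\infty)$ and \eqref{qc} holds on $(\dom f\cap S)\setminus\Ball_r$, and let $t>r$. The function $g(y):=\psi(\|y\|)$ is $C^1$ outside $\Ball_r$. We have $f-g\ge0$ on $S\setminus\Ball_r$, with equality at $x$. Apply Theorem~\ref{fermat}.
\end{proof}

The next lemma ensures that the quantities appearing in the theorems are well defined. It needs no qualification condition.

\begin{lemma}\label{finite}
The set $f(\Sigma)$ is finite, and so is $f(\Gamma\cap\Sph_t)$ for every $t>0$.
\end{lemma}

\begin{proof}
Otherwise one of these sets contains an open interval $I$. Lemma~\ref{select} gives semi-algebraic maps $\phi,u,v,\mu$ on $I$ such that $\phi(s)\in S$, $f(\phi(s))=s$ and
\begin{equation}\label{mult}
u\in\partial f(\phi),\qquad v\in N(\phi;S),\qquad u+v+\mu\phi=0,
\end{equation}
with $\mu\equiv0$ in the first case and $\|\phi\|\equiv t$ in the second. In both cases $\langle\mu\phi,\dot\phi\rangle=0$ wherever $\dot\phi$ exists. Apply Lemma~\ref{orth} to the curve $(\phi(s),s)$ in $\epi f$ with normals $(u(s),-1)$, and to the curve $\phi$ in $S$ with normals $v$. Outside a finite set we get $\langle u,\dot\phi\rangle=1$ and $\langle v,\dot\phi\rangle=0$. Hence $\langle u+v+\mu\phi,\dot\phi\rangle=1$, contradicting \eqref{mult}.
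\end{proof}

\begin{definition}
A partition of $\Gamma\setminus\Ball_R$ into semi-algebraic sets $\Gamma_1,\dots,\Gamma_p$ is \emph{admissible} if, for each $k$ and each $t>R$, the set $f(\Gamma_k\cap\Sph_t)$ has exactly one element. This element is denoted by $f_k(t)$.
\end{definition}

\begin{lemma}\label{partition}
\begin{enumerate}[{\rm (i)}]
\item An admissible partition exists for some $R>0$.
\item A finite semi-algebraic partition of $\Gamma\setminus\Ball_R$ is admissible if, for each $k$, the restriction $f|_{\Gamma_k}$ is continuous and $\Gamma_k\cap\Sph_t$ is nonempty and connected for all $t>R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemmas~\ref{finite} and~\ref{plane}, a nonzero polynomial $P(t,y)$ vanishes on $\{(\|x\|,f(x))\mid x\in\Gamma\}$. For large $t$ we have $P(t,\cdot)\not\equiv0$, so $f(\Gamma\cap\Sph_t)$ has at most $\deg P$ elements. Each of these finitely many cardinalities occurs on a semi-algebraic set of radii, so one of them, say $p$, occurs on a half-line $(R,+\infty)$. Let $\Gamma_k$ consist of the points $x\in\Gamma\setminus\Ball_R$ for which $f(x)$ is the $k$th smallest element of $f(\Gamma\cap\Sph_{\|x\|})$.

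(ii) The set $f(\Gamma_k\cap\Sph_t)$ is nonempty and connected, and it is finite by Lemma~\ref{finite}.
\end{proof}

The partitions used in \cite[Section~3]{LLP} have, by definition, the properties in (ii). We fix an \emph{arbitrary} admissible partition, so everything below applies to them.

The functions $f_k$ are semi-algebraic. Enlarging $R$ and replacing $\Gamma_k$ by $\Gamma_k\setminus\Ball_R$, we may assume by Lemma~\ref{mono} that each $f_k$ is constant or strictly monotone. As in \cite{LLP}, put
\[
\lambda_k:=\lim_{t\to+\infty}f_k(t)\in[-\infty,+\infty],\qquad K:=\{k\mid f_k\text{ is not constant}\}.
\]
A further increase of $R$ does not affect these data.

\begin{lemma}\label{lowest}
Under $\mathrm{(QC)}_\infty$, there is an index $j$ such that:
\begin{enumerate}[{\rm (i)}]
\item $\psi(t)=f_j(t)$ for all large $t$;
\item $f_*\le\lambda_j=\min_k\lambda_k$;
\item if \eqref{P} has no optimal solution, then $\lambda_j=f_*$ and $j\in K$.
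\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{touch}, the $p$ semi-algebraic sets $\{t\mid\psi(t)=f_k(t)\}$ cover a half-line. One of them therefore contains a half-line, which gives (i). Letting $t\to+\infty$ in $f_*\le\psi(t)\le f_k(t)$ gives (ii).

For (iii), take $x_l\in S$ with $f(x_l)\to f_*$. Any cluster point would be an optimal solution, so $\|x_l\|\to+\infty$. For large $l$ we have $f_j(\|x_l\|)\le f(x_l)$ by (i), and so $\lambda_j=f_*$ by (ii). If $f_j$ were constant, every point of $\Gamma_j$ would be an optimal solution. Hence $j\in K$.
\end{proof}

\begin{remark}
The proofs in \cite{LLP} also use that, for large $R$, $f_k$ is constant if and only if $\Gamma_k\subset\Sigma$. We do not need this, but it follows quickly. If $\Gamma_k\subset\Sigma$, then $f_k$ takes finitely many values and so is constant. If $f_k$ is constant and $\Gamma_k\setminus\Sigma$ is unbounded, select maps satisfying \eqref{mult} on a half-line, with $\phi(s)\in\Gamma_k\setminus\Sigma$ and $\|\phi(s)\|=s$. For large $s$, Lemma~\ref{orth} gives $\langle u,\dot\phi\rangle=\langle v,\dot\phi\rangle=0$. Then $\mu(s)s=0$, so $\phi(s)\in\Sigma$, a contradiction.
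\end{remark}

\section{Results}\label{S4}

In all the proofs below, $j$ is the index from Lemma~\ref{lowest}.

\subsection{Boundedness from below}

\begin{theorem}\label{T1}
Under $\mathrm{(QC)}_\infty$, the function $f$ is bounded from below on $S$ if and only if $\min_{k=1,\dots,p}\lambda_k>-\infty$.
\end{theorem}

\begin{proof}
We have $f_*\le\min_k\lambda_k$ by Lemma~\ref{lowest}(ii). If $f_*=-\infty$, there is no optimal solution, and equality holds by Lemma~\ref{lowest}(iii).
\end{proof}

A semi-algebraic function that is nonzero for large $t$ has a leading term $at^\alpha$ with $a\ne0$ and $\alpha\in\mathbb{Q}$ (apply \cite[Lemma~1.7]{HP} in the variable $1/t$). For $k\in K$ we may thus write $f_k(t)=a_kt^{\alpha_k}+o(t^{\alpha_k})$ as $t\to+\infty$, with $a_k\neq0$. This expansion is needed only to state the next theorem.

\begin{theorem}\label{T2}
Under $\mathrm{(QC)}_\infty$, the function $f$ is bounded from below on $S$ if and only if $a_k>0$ for every $k\in K$ with $\alpha_k>0$.
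\end{theorem}

\begin{proof}
We have $\lambda_k=-\infty$ exactly when $k\in K$, $\alpha_k>0$ and $a_k<0$. Apply Theorem~\ref{T1}.
\end{proof}

\subsection{Optimal values}

Put $\sigma:=\min_{x\in\Sigma}f(x)$, so that $\sigma\ge f_*$. By Lemma~\ref{finite} this minimum is attained unless $\Sigma=\emptyset$, in which case $\sigma=+\infty$. Under $\mathrm{(QC)}$, every optimal solution lies in $\Sigma$ by Theorem~\ref{fermat}, and therefore
\begin{equation}\label{sigma}
\text{\eqref{P} has an optimal solution}\quad\Longleftrightarrow\quad\sigma=f_* .
\end{equation}

\begin{theorem}\label{T3}
Under $\mathrm{(QC)}$,
\[
\inf_{x\in S}f(x)=\min\Big\{\min_{x\in\Sigma}f(x),\ \min_{k=1,\dots,p}\lambda_k\Big\}.
\]
\end{theorem}

\begin{proof}
Both $\sigma$ and $\min_k\lambda_k$ are at least $f_*$. If an optimal solution exists, the first equals $f_*$ by \eqref{sigma}. If none exists, the second equals $f_*$ by Lemma~\ref{lowest}.
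\end{proof}

\subsection{Existence of optimal solutions}

\begin{theorem}\label{T4}
Under $\mathrm{(QC)}$, problem \eqref{P} has an optimal solution if and only if
\[
\Sigma\ne\emptyset\quad\text{and}\quad\min_{x\in\Sigma}f(x)\le\min_{k\in K}\lambda_k .
\]
\end{theorem}

\begin{proof}
If an optimal solution exists, it lies in $\Sigma$, and $\sigma=f_*\le\lambda_k$ for all $k$. If none exists, then Lemma~\ref{lowest}(iii) and \eqref{sigma} give $j\in K$ and $\lambda_j=f_*<\sigma$, so the inequality fails.
\end{proof}

\begin{theorem}\label{T5}
Under $\mathrm{(QC)}$, the solution set of \eqref{P} is nonempty and compact if and only if
\[
\Sigma\ne\emptyset,\qquad\min_{x\in\Sigma}f(x)\le\min_{k\in K}\lambda_k,\qquad\min_{x\in\Sigma}f(x)<\min_{k\notin K}\lambda_k .
\]
\end{theorem}

\begin{proof}
The solution set $X$ is closed, and by Theorem~\ref{T4} the first two conditions say that it is nonempty. Assume this, so that $\sigma=f_*\le\lambda_k$ for all $k$. It remains to show that $X$ is unbounded if and only if $\lambda_k=f_*$ for some $k\notin K$.

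For such a $k$, the unbounded set $\Gamma_k$ lies in $X$. Conversely, if $X$ is unbounded, then $f_j(t)=\psi(t)=f_*$ for arbitrarily large $t$. So $f_j$ is not strictly monotone, whence $j\notin K$ and $\lambda_j=f_*$.
\end{proof}

\subsection{Coercivity}

We call $f$ \emph{coercive on $S$} if $f(x)\to+\infty$ as $\|x\|\to+\infty$ with $x\in S$.

\begin{theorem}\label{T6}
Under $\mathrm{(QC)}_\infty$, the function $f$ is coercive on $S$ if and only if $\lambda_k=+\infty$ for every $k=1,\dots,p$.
\end{theorem}

\begin{proof}
Coercivity means that $\psi(t)\to+\infty$, and $\psi(t)\to\min_k\lambda_k$ by Lemma~\ref{lowest}.
\end{proof}

\section{Examples}\label{S5}

The two examples show that Lemma~\ref{touch} needs both of its restrictions: large radii and the qualification condition.

\begin{example}
Let $f(x,y):=y$ and $S:=\{(x,y)\mid x\ge0,\ xy\ge1\}$. Since $f$ is smooth, $\mathrm{(QC)}$ holds. No interior point of $S$ lies in $\Gamma$. A boundary point lies in $\Gamma$ when
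\[
(0,1)-\nu(y,x)+\mu(x,y)=0\quad\text{for some }\nu\ge0,\ \mu\in\R .
\]
This is solvable exactly when $x>y$, and then $\mu=y/(x^2-y^2)$. Hence $\Sigma=\emptyset$ and $\Gamma=\{(x,1/x)\mid x>1\}$. We may take $p=1$, and
\[
\psi(t)=f_1(t)=\tfrac12\big(\sqrt{t^2+2}-\sqrt{t^2-2}\big)\qquad(t>\sqrt2).
\]
Differentiation gives $\mu=-\psi'(t)/t$, as in Lemma~\ref{touch}. The optimal value is $\lambda_1=0$, and it is not attained. At $t=\sqrt2$, where $\psi$ is not differentiable, the minimizer $(1,1)$ of $f$ on $S\cap\Sph_t$ does not lie in $\Gamma$.
\end{example}

\begin{example}
Let $f(x,y):=x+\sqrt[3]{y}$ and $S:=\R\times\{0\}$. The normal cone to $\epi f=\{(x,y,r)\mid y\le(r-x)^3\}$ at $(x,0,x)$ is the ray generated by $(0,1,0)$. So at every point of $S$ condition \eqref{qc} fails and $\partial f$ is empty. Thus $\Gamma=\emptyset$, although $\psi(t)=-t$ is smooth. Here $p=0$ and $\min_k\lambda_k=+\infty$, while $f$ is unbounded from below on $S$.
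\end{example}

\end{document}
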